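# CONICAL OPEN MAPPING THEOREMS FOR COPOSITIVE AND COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear operator between Euclidean spaces that is open relative to a closed convex cone maps that cone onto a closed set. Bauschke and Borwein proved this and showed that the converse can fail. We determine when the converse holds for the two cones of copositive optimization. It holds for the completely positive cone of every order, and it holds for the copositive cone of order $n$ if and only if $n\le 5$. In order six we give an explicit counterexample with three-dimensional range. Consequently, strong CHIP implies linear regularity for the copositive cone and any polyhedral cone, while for the completely positive cone this is true exactly up to order five. We also settle the question for completely positive tensors.

**AMS subject classifications.** Primary 90C25; Secondary 15B48, 52A20, 90C31.

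**Key words.** Completely positive cone, copositive cone, error bound, Horn form, linear regularity, open mapping theorem, strong CHIP.

## 1. Introduction

Our standing assumption is that

$$X,Y\text{ are Euclidean spaces},\quad T:X\to Y\text{ is linear},\quad K\subseteq X\text{ is a closed convex cone}.$$

Following Bauschke and Borwein [1], we call $T$ *open relative to $K$* if there is a constant $M$ such that every $y\in T(K)$ has a preimage $x\in K$ with $\|x\|\le M\|y\|$. This forces $T(K)$ to be closed [1, Theorem 2.1]. We say that $K$ has the *open mapping property* if, conversely, every $T$ for which $T(K)$ is closed is open relative to $K$.

The cone in $\mathbb R^4$ built from a spiral in [1, Example 2.1] lacks this property. Further examples arise from [3] and from the nice but non-amenable cone of [12]. These cones were all designed as counterexamples. Here we ask whether the same failure occurs in the cones

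$$\mathrm{COP}_n=\{A\in\mathbb S^n: x^\top Ax\ge0\ \text{ for all }x\in\mathbb R^n_+\},\qquad \mathrm{CP}_n=\operatorname{cone}\{xx^\top:x\in\mathbb R^n_+\}$$

of *copositive* and *completely positive* matrices, which are dual to each other. We prove the following.

- **R1** $\mathrm{CP}_n$ has the open mapping property for every $n$ (Theorem 3.1).
- **R2** $\mathrm{COP}_n$ has the open mapping property for $n\le5$ (Theorem 3.2).
- **R3** $\mathrm{COP}_n$ does not have it for any $n\ge6$ (Example 4.1 and Corollary 4.1).
- **R4** For copositive constraints of any order, and for completely positive constraints of order at most five, uniform LP duality implies a Lipschitz error bound on bounded sets. The order five is optimal (Theorem 5.2; Theorem 5.1 is the version for strong CHIP).
- **R5** For $n,d\ge2$, the cone of completely positive tensors of degree $d$ in $n$ variables has the open mapping property if and only if $d=2$ or $(n,d)=(2,3)$ (Theorem 6.1).

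The closest general theories are Pataki's closedness criterion for nice cones [13] and Lourenço's error bounds for amenable cones [11]. Both require the constraint cone to be facially exposed. They cover $\mathrm{CP}_n$ for $n\le4$ (see [12]), but neither $\mathrm{CP}_n$ for $n\ge5$ [15] nor $\mathrm{COP}_n$ for $n\ge2$ [5]. The threshold in **R2** and **R3** thus lies one order beyond the familiar one. Kostyukova, Tchemisova and Dudina [9] characterized uniform LP duality for copositive systems. By **R4**, their conditions also guarantee an error bound.

We write $\mathbb S^n$ for the symmetric matrices, $\operatorname{cone}$ for the convex conical hull, and $K^*$ for the positive dual cone. The *exposed faces* of $K$ are the sets $K\cap\varphi^\perp$ with $\varphi\in K^*$, including $K$ itself. A matrix $A\in\mathbb S^n$ is identified with the form $f(x)=x^\top Ax$. A *zero* of a copositive form $f$ is an element of $Z(f)=\{x\in\mathbb R^n_+:f(x)=0\}$.

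## 2. Basic properties

**Lemma 2.1.**

(i) *Suppose $L=T(K)$ is closed, and let $P$ be the orthogonal projection onto $(L\cap-L)^\perp$. Then $PT(K)$ is closed and pointed. If $PT$ is open relative to $K$, then so is $T$.*

(ii) *If $T(K)$ is polyhedral, then $T$ is open relative to $K$.*

(iii) *The open mapping property passes to closed linear images.*

*Proof.* (i): Put $E=L\cap-L$. Then $P(L)=L\cap E^\perp$ is closed and pointed. Given $y\in L$, take $x\in K$ with $PTx=Py$ and $\|x\|\le M\|y\|$. The vector $y-Tx\in E$ is a nonnegative combination, with coefficients $O(\|y\|)$, of an orthonormal basis of $E$ and its negatives. Add to $x$ the same combination of fixed preimages in $K$ of these vectors.

(ii): By (i) we may assume that $T(K)$ is pointed. It then suffices to fix preimages of the vertices of a compact base. (Compare [1, Remark 2.1].)

(iii): Suppose $K$ has the property and $S$ is linear with $S(K)$ closed. If $T(S(K))$ is closed, then each of its points $y$ equals $T(Sx)$ with $x\in K$ and $\|Sx\|\le\|S\|M\|y\|$. □

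DEFINITION 2.1. The cone $K$ has *separated faces* if, for every exposed face $F$, there is a compact set $\Gamma\subseteq K\setminus F$ that meets every exposed face strictly containing $F$.

**Theorem 2.1.** *A cone with separated faces has the open mapping property.*

*Proof.* Let $L=T(K)$ be closed. By Lemma 2.1 we may assume that $L$ is pointed and nonzero. Choose $e$ with $\langle e,y\rangle\ge\|y\|$ on $L$, and put
$$B=\{y\in L:\langle e,y\rangle=1\}.$$
The functional $\varphi=T^*e$ exposes $F=K\cap\ker T$. Take $\Gamma$ as in Definition 2.1. Since $\varphi>0$ on $\Gamma$, there is $M$ with $\|x\|\le M\langle\varphi,x\rangle$ on $\Gamma$.

Let $y$ be an exposed point of $B$, say the unique minimizer of $\langle w,\cdot\rangle$ over $B$. Then $T^*(w-\langle w,y\rangle e)$ exposes the face $K\cap T^{-1}(\mathbb R_+y)$. This face strictly contains $F$, because $y\in T(K)$. Hence it contains some $x\in\Gamma$, and $x/\langle\varphi,x\rangle$ is a preimage of $y$ of norm at most $M$.

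The compact convex set $T(\{x\in K:\|x\|\le M\})$ therefore contains all exposed points of $B$. By Straszewicz's theorem [14, Theorem 18.6], it contains $B$. Scaling completes the proof. □

REMARK 2.1. Polyhedral cones have separated faces, since they have finitely many faces. The condition is also preserved by products: an exposed face of $K_1\times K_2$ is a product of exposed faces, and one takes $\Gamma=(\Gamma_1\times\{0\})\cup(\{0\}\times\Gamma_2)$.

## 3. Two open mapping theorems

The optimality conditions at a zero give the following classical fact; see [4].

FACT 3.1. *Let $z$ be a zero of a copositive form $f$ with matrix $A$, and let $I=\operatorname{supp}z$. Then $(Az)_i=0$ for $i\in I$, and the principal submatrix $A_I$ is positive semidefinite. In particular, the zeros of $f$ supported in $I$ are exactly the nonnegative vectors in $\ker A_I$.*

### The completely positive cone

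We shall subtract one zero from another to shrink its support, a device from the theory of minimal zeros [7].

**Theorem 3.1.** *For every $n$, the cone $\mathrm{CP}_n$ has separated faces, and hence the open mapping property.*

*Proof.* Let $F$ be exposed by $f\in\mathrm{COP}_n$, so that $F=\operatorname{cone}\{xx^\top:x\in Z(f)\}$. Build a set $\Delta$ by treating each nonempty $I\subseteq\{1,\dots,n\}$ as follows.

- If $f$ has no nonzero zero supported in $I$, include all nonnegative unit vectors supported in $I$.
- If some sum of two zeros of $f$ supported in $I$ is not a zero of $f$, include one such sum $w_I$.

The set $\Delta$ is compact and disjoint from $Z(f)$. We show that $\Gamma=\{xx^\top:x\in\Delta\}$ is as required.

Let $g\in\mathrm{COP}_n$ expose a face strictly containing $F$. Then $Z(g)\supsetneq Z(f)$. Choose $z\in Z(g)\setminus Z(f)$ with minimal support $I$. If $f$ has no nonzero zero supported in $I$, then $z/\|z\|\in\Delta\cap Z(g)$, and we are done.

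Otherwise let $w$ be such a zero, and take the largest $\lambda>0$ with $z'=z-\lambda w\ge0$. Since $w\in Z(g)$, Fact 3.1 gives $z'\in Z(g)$. Its support is smaller than $I$, so $z'\in Z(f)$. The equation $z=z'+\lambda w$ now shows that $w_I$ is defined. As $w_I$ is a sum of two zeros of $g$ supported in $I$, Fact 3.1 gives $w_I\in\Delta\cap Z(g)$. □

### The copositive cone of order five

In this subsection, indices of variables and of matrix entries are read modulo 5. A *triple* is a set $\{j-1,j,j+1\}$. A form is *elementary* if it is the square of a linear form or a positive multiple of some $x_ix_j$.

The *Horn form* is $h=(x_1+\dots+x_5)^2-4\sum_ix_ix_{i+1}$. It satisfies

$$h=(x_1-x_2+x_3-x_4-x_5)^2+4(x_1x_4+x_3x_5-x_4x_5),\tag{3.1}$$

$$h=(x_1-x_2-x_3+x_4-x_5)^2+4x_1x_3+4x_2(x_4-x_3).\tag{3.2}$$

For $d\in\mathbb R^5_+$, put $h^d(x)=h(d_1x_1,\dots,d_5x_5)$.

Let $\theta_1,\dots,\theta_5$ be either all zero or all positive, with sum $\Theta<\pi$, and extend them periodically. Choose reals $t_i$, $i\in\mathbb Z$, with $t_{i+1}-t_i=\theta_i$, and set
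$$v_i=(-1)^i(\cos t_i,\sin t_i).$$
Let $h_\theta$ be the form whose $(i,k)$ entry is $\langle v_i,v_k\rangle$ whenever $|i-k|\le2$. Its entries are thus $1$, $-\cos\theta_i$ and $\cos(\theta_i+\theta_{i+1})$, and $h_0=h$.

We need Hildebrand's classification [6]; see also [10, Theorem 2.2].

FACT 3.2. *The forms $h_\theta$ are copositive. Every extreme ray of $\mathrm{COP}_5$ is generated by an elementary form or, up to a permutation and a positive scaling of the variables, by some $h_\theta$.*

The first two parts of the next lemma are known (see [6] and [8]). We include the short proofs.

**Lemma 3.1.**

(i) *Every zero of $h_\theta$ is supported in a triple.*

(ii) *If $\theta>0$, then the zeros of $h_\theta$ are the nonnegative multiples of five vectors $u^j$ with supports $\{j-1,j,j+1\}$. A copositive form vanishing at all five is a multiple of $h_\theta$.*

(iii) *There are $d>0$, a linear form $\ell$, and $\gamma\in\mathbb R$ with $h_\theta=h^d+\ell^2+\gamma x_1x_3$.*

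*Proof.* (i): A set that lies in no triple contains a cyclic shift of $\{1,3,4\}$. If the block on $\{1,3,4\}$ were positive semidefinite, it would be the Gram matrix of three unit vectors with mutual angles $\theta_1+\theta_2$, $\theta_4+\theta_5$ and $\pi-\theta_3$. Since $\Theta<\pi$, this violates the triangle inequality on the sphere. The same holds for the shifts. Now apply Fact 3.1.

(ii): On vectors supported in a triple, $h_\theta(x)=\|\sum_{i=j-1}^{j+1}x_iv_i\|^2$. Consecutive $v_i$ are independent, and
$$\sin\theta_j\,v_{j-1}+\sin(\theta_{j-1}+\theta_j)\,v_j+\sin\theta_{j-1}\,v_{j+1}=0.$$
This gives the vectors $u^j$.

Let a copositive form with matrix $A$ vanish at all of them. By Fact 3.1, its block on the $j$th triple is $(\beta_j(v_i,v_k))$ for a symmetric bilinear form $\beta_j$ on $\mathbb R^2$. The forms $\beta_j$ and $\beta_{j+1}$ agree on the basis $v_j,v_{j+1}$, so all $\beta_j$ equal one form $\beta$. Now $v_{i+5}=-Rv_i$, where $R$ is the rotation by $\Theta\in(0,\pi)$. Hence $\beta$ is invariant under $R$, and so it is a multiple of the inner product.

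(iii): Translate the $t_i$ so that $t_7=-t_2=\Theta/2$. For $2\le i\le7$, put $d_i=\cos t_i>0$ and $\ell_i=(-1)^i\sin t_i$. This is consistent modulo 5, since $d_7=d_2$ and $\ell_7=\ell_2$. For $i,k\in\{2,\dots,7\}$ with $|i-k|\le2$, we have
$$\langle v_i,v_k\rangle=(-1)^{i-k}d_id_k+\ell_i\ell_k.$$
These pairs cover every matrix position except $(1,3)$ and $(3,1)$. □

**Theorem 3.2.** *The cone $\mathrm{COP}_5$ has separated faces. Hence $\mathrm{COP}_n$ has the open mapping property for $n\le5$.*

*Proof.* The second assertion follows from the first by Theorem 2.1 and Lemma 2.1(iii), on passing to principal submatrices.

Fix an exposed face $F$ of $K=\mathrm{COP}_5$. If $F=\{0\}$, the unit vectors of $K$ serve as $\Gamma$. So assume $F\ne\{0\}$, and let $G\supsetneq F$ be an exposed face. Since $K^*=\mathrm{CP}_5$, there is a finite set $\Omega\subseteq\mathbb R^5_+$ with
$$G=\{f\in K:f|_\Omega=0\}.$$
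We show that $G$ meets one of finitely many compact subsets of $K\setminus F$ that depend only on $F$.

The linear forms $\ell$ with $\ell^2\in F$ make up a subspace $W_F$, contained in the corresponding subspace $W_G$. If $W_G\ne W_F$, then $G$ meets the compact set
$$\{\ell^2:\ell\perp W_F,\ \|\ell\|=1\}\subseteq K\setminus F.$$
There are only finitely many products $x_ix_j$. We may therefore assume that

$$\text{every elementary form in }G\text{ lies in }F.\tag{3.3}$$

*Claim:* After a permutation of the variables, $h^d\in G\setminus F$ for some $d>0$.

Take $f\in G\setminus F$ generating an extreme ray of $K$. By (3.3), it is not elementary. Both the Claim and (3.3) are invariant under permutations and positive scalings of the variables. By Fact 3.2, it thus suffices to consider $f=h_\theta$ with $\theta>0$.

If $\Omega$ contained positive multiples of all five $u^j$, then $G$ would be a ray by Lemma 3.1(ii). This is impossible, as $\{0\}\ne F\subsetneq G$. After a cyclic shift, $\Omega$ therefore consists of multiples of $u^1,u^3,u^4,u^5$, and so $x_1x_3$ vanishes on $\Omega$.

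Write $f=h^d+\ell^2+\gamma x_1x_3$ as in Lemma 3.1(iii). Then $h^d+\ell^2$ vanishes on $\Omega$, so both $h^d$ and $\ell^2$ lie in $G$. By (3.3), a functional exposing $F$ annihilates $\ell^2$ and $x_1x_3$. It is positive at $f$, hence at $h^d$. This proves the Claim.

There are finitely many permutations, so we may treat each separately. Put
$$D_F=\{c\in\mathbb R^5_+:h^c\in F\},\qquad D_G=\{c\in\mathbb R^5_+:h^c\in G\}.$$
Since $h^d\in G$ and $d>0$, Lemma 3.1(i) shows that each $y\in\Omega$ is supported in a triple. For such $y$,
$$h^c(y)=(c_{j-1}y_{j-1}-c_jy_j+c_{j+1}y_{j+1})^2.$$
Hence $D_G$ is the intersection of $\mathbb R^5_+$ with a linear subspace.

If $D_F=\{0\}$, then $G$ meets the compact set $\{h^c:c\ge0,\ \|c\|=1\}\subseteq K\setminus F$.

Otherwise take $0\ne w\in D_F$ and the largest $\lambda>0$ with $d'=d-\lambda w\ge0$. Then $d'\in D_G$, and $d'$ has a zero coordinate. By (3.1) with $x_5=0$, and by cyclic symmetry, $h^{d'}$ is a sum of elementary forms. These lie in the face $G$, so (3.3) gives $d'\in D_F$.

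Thus $d$ belongs to $(D_F+D_F)\setminus D_F$, and this set is nonempty. Fix an element $\bar c$ of it, depending only on $F$ and the permutation. Since $D_F+D_F\subseteq D_G$, we have $h^{\bar c}\in G\setminus F$. □

## 4. A counterexample of order six

EXAMPLE 4.1. In $\mathbb R^6$, let $z(s)=(1-s,\,1,\,1+s,\,0,\,0,\,0)$ and
$$p_1=(0,1,2,1,0,1),\qquad p_2=(0,0,1,2,1,4),$$
$$p_3=(2,0,0,1,3,6),\qquad p_4=(2,1,0,0,1,1).$$
Let $Y$ be the space of polynomials in $s$ of degree at most two. Define $T:\mathbb S^6\to Y$ by

$$(Tf)(s)=f(z(s))+s^2f(p_1)+s(1-9s)\big(f(p_2)+f(p_3)+f(p_4)\big).$$

Then $T(\mathrm{COP}_6)$ is the closed cone
$$L=\{q\in Y:q\ge0\text{ on }[0,1/9]\}.$$
However, for $0<t<1/9$, every copositive preimage of $(s-t)^2$ has $(6,6)$ entry at least $1/(4t)$. Hence $T$ is not open relative to $\mathrm{COP}_6$.

*Proof.* Regard $h$ as a form in the first five of the six variables, and put
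$$a=-x_1+2x_2-x_3-x_4-x_5+x_6,\qquad b=3x_1-4x_2+2x_3-2x_5.$$
The forms $a$, $b$, $h$ and $x_1x_3$ all vanish at each $p_j$. At $z(s)$ their values are

$$a=0,\qquad b=1-s,\qquad h=1,\qquad x_1x_3=1-s^2.\tag{4.1}$$

For $0<t\le1/9$, define
$$\ell_t=\frac{1+3t}{2}\,a+tb,\qquad f_t=(1-t)^2h-(1-t)x_1x_3+\frac{\ell_t^2}{t}.$$

*Claim 1:* $f_t$ is copositive.

Let $x\ge0$. Suppose first that $x_4\ge x_3$ or $x_5\ge x_1$. Then $h\ge4x_1x_3$, by (3.2) and the symmetry $x_1\leftrightarrow x_3$, $x_4\leftrightarrow x_5$ of $h$. Hence $f_t\ge(1-t)(3-4t)x_1x_3\ge0$.

Now suppose that $u=x_1-x_5$ and $v=x_3-x_4$ are positive. Put $\sigma=u+v-x_2$ and
$$N=x_1x_3-uv=ux_4+vx_5+x_4x_5.$$
Identity (3.1) reads $h=\sigma^2+4N$. For $m=(1-t)\sigma+\ell_t$, the Cauchy–Schwarz inequality gives $m^2\le(1+t)\big((1-t)^2\sigma^2+\ell_t^2/t\big)$. Therefore

$$f_t\ge\frac{m^2}{1+t}-(1-t)uv+(1-t)(3-4t)N.\tag{4.2}$$

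Comparing coefficients shows that $2m=U+V+(1+3t)x_6$, where
$$U=(1+t)u-(2+4t)x_5,\qquad V=(1-t)v-(2+2t)x_4.$$
Put
$$E=(1-t^2)uv-2(1+t)^2ux_4-(1-t)(2+4t)vx_5.$$
If $U,V\ge0$, then $m^2\ge UV\ge E$. If $U<0$, then $E\le(1-t)vU<0$. If $V<0$, then $E\le(1+t)uV<0$. So $m^2\ge E$ in all cases, and (4.2) yields
$$f_t\ge(1-9t+4t^2)\,ux_4+(1-t)(1-8t)\,vx_5\ge0.$$

*Claim 2:* $T(\mathrm{COP}_6)=L$.

The inclusion $\subseteq$ is clear. The cone $L$, a copy of $\mathrm{COP}_2$, is generated by $s(1-9s)$ and the squares $(s-t)^2$ with $0\le t\le1/9$. We have $T(x_2x_5)=s(1-9s)$ and $T(x_2x_4)=s^2$. For $0<t\le1/9$, (4.1) gives
$$Tf_t=(1-t)^2-(1-t)(1-s^2)+t(1-s)^2=(s-t)^2.$$

*Claim 3:* A copositive form vanishing at $p_1,\dots,p_4$ is a linear combination of $h$, $x_1x_3$, $a^2$, $ab$ and $b^2$.

By Fact 3.1, its matrix $A$ satisfies the linear equations

$$(Ap_j)_i=0\qquad(i\in\operatorname{supp}p_j,\ j=1,\dots,4).\tag{4.3}$$

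The five listed forms satisfy them too: the first two by Fact 3.1, and the others because $a(p_j)=b(p_j)=0$.

The $p_j$ are linearly independent, so their annihilator is spanned by $a$ and $b$. All four supports contain 6, so the last row of $A$ equals $\lambda a+\eta b$ for some $\lambda,\eta$. Subtracting $\lambda a^2+2\eta ab$ makes this row vanish. Subtracting multiples of $h$, $b^2$ and $x_1x_3$, in this order, we also arrange that $A_{44}=A_{33}=A_{13}=0$.

With $r=A_{34}$, the equations (4.3) now give successively
$$\begin{array}{llll}
p_1:&A_{24}=-2r,&A_{23}=-r,&A_{22}=4r;\\
p_2:&A_{35}=-2r,&A_{45}=-r,&A_{55}=4r;\\
p_3:&A_{14}=3r/2,&A_{15}=-11r/2,&A_{11}=15r/2;\\
p_4:&A_{25}=7r,&A_{12}=-19r/2,&A_{22}=12r.
\end{array}$$
The two values of $A_{22}$ force $r=0$, and so the remaining matrix is zero.

*Claim 4:* If $0<t<1/9$, $f\in\mathrm{COP}_6$ and $Tf=(s-t)^2$, then $f=f_t+\rho a^2$ with $\rho\ge0$.

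Evaluating $Tf$ at $s=t$ shows that $f$ vanishes at $z(t)$ and at all $p_j$. Hence $f(z(s))=(s-t)^2$, and by Claim 3,
$$f=\kappa h-\gamma x_1x_3+\lambda a^2+2\eta ab+\mu b^2.$$
Using (4.1) and comparing coefficients in $s$, we find $\mu=t$, $\gamma=1-t$ and $\kappa=(1-t)^2$. By Fact 3.1,
$$0=\frac{\partial f}{\partial x_2}(z(t))=-2\kappa+4\eta(1-t)-8\mu(1-t),$$
so $\eta=(1+3t)/2$. Thus $f=f_t+\rho a^2$ for some real $\rho$.

At the nonnegative vector $(0,0,1,1,0,\,2-2t/\eta)$, the forms $h$, $x_1x_3$ and $\ell_t$ vanish, while $a$ does not. Therefore $\rho\ge0$, and Claim 4 holds.

Finally, the $(6,6)$ entry of $f_t+\rho a^2$ is $(1+3t)^2/(4t)+\rho\ge1/(4t)$. The polynomials $(s-t)^2$ stay bounded as $t\downarrow0$, so $T$ is not open relative to $\mathrm{COP}_6$. □

**Corollary 4.1.** *The cone $\mathrm{COP}_n$ has the open mapping property if and only if $n\le5$.*

*Proof.* For $n\ge6$, the cone $\mathrm{COP}_6$ is a linear image of $\mathrm{COP}_n$. Apply Lemma 2.1(iii), Example 4.1 and Theorem 3.2. □

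REMARK 4.1. The dimension of $Y$ in Example 4.1 is also minimal. Closed convex cones in the plane are polyhedral, so Lemma 2.1(ii) applies to them.

## 5. Linear regularity and strong CHIP

Two closed convex cones $C_1,C_2$ are *linearly regular* if, for some $\kappa$ and all $x$,
$$d(x,C_1\cap C_2)\le\kappa\max\{d(x,C_1),d(x,C_2)\}.$$
They have *strong CHIP* if their normal cones satisfy $N_{C_1\cap C_2}(x)=N_{C_1}(x)+N_{C_2}(x)$ at every $x\in C_1\cap C_2$. The following is taken from [1, Fact 3.1, Theorems 3.1 and 4.1]; part (i) rests on [2].

FACT 5.1. (i) *The cones $C_1,C_2$ have strong CHIP exactly when $C_1^*+C_2^*$ is closed. They are linearly regular exactly when addition is open relative to $C_1^*\times C_2^*$.*

(ii) *Suppose $T(K)$ is closed. Then $T$ is open relative to $K$ exactly when $d(y,(T^*)^{-1}(K^*))\le\kappa\,d(T^*y,K^*)$ for some $\kappa$ and all $y$ in the unit ball.*

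By Remark 2.1, Lemma 2.1(iii), and Theorems 2.1, 3.1 and 3.2, we also have the following.

**Proposition 5.1.** *Every finite product of polyhedral cones, completely positive cones, and copositive cones of order at most five has the open mapping property.*

**Theorem 5.1.** *Let $C=\mathrm{COP}_n$ with $n$ arbitrary, or $C=\mathrm{CP}_n$ with $n\le5$. For every polyhedral cone $Q\subseteq\mathbb S^n$, the pair $\{C,Q\}$ has strong CHIP if and only if it is linearly regular. For $C=\mathrm{CP}_n$ with $n\ge6$, there is a three-dimensional subspace $Q$ for which the pair has strong CHIP but is not linearly regular.*

*Proof.* The first assertion follows from Fact 5.1(i) and Proposition 5.1.

For $n\ge6$, let $T$ be the operator of Example 4.1, applied to the leading $6\times6$ block. Then $T(\mathrm{COP}_n)=L$, and $T$ is not open relative to $\mathrm{COP}_n$. Let $Q$ be the range of $T^*$. The cone
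$$C^*+Q^*=\mathrm{COP}_n+\ker T=T^{-1}(L)$$
is closed, so strong CHIP holds.

Each $y\in L$ has a preimage in $\mathbb S^n$ of norm $O(\|y\|)$. Linear regularity would split this preimage into an element of $\ker T$ and a copositive matrix of norm $O(\|y\|)$. That is impossible. □

Now consider a feasible set
$$S=\{y:A_0+\mathcal Ay\in C\}\ne\emptyset,$$
where $\mathcal A$ is linear, and put $v(c)=\inf_{y\in S}\langle c,y\rangle$. A *dual solution* for $c$ is a matrix $\Lambda\in C^*$ with $\mathcal A^*\Lambda=c$ and $-\langle A_0,\Lambda\rangle=v(c)$. The system has *uniform LP duality* if a dual solution exists whenever $v(c)$ is finite; see [9].

**Theorem 5.2.** *Let $C=\mathrm{COP}_n$ with $n$ arbitrary, or $C=\mathrm{CP}_n$ with $n\le5$. If the system has uniform LP duality, then there is $\kappa$ such that:*

(i) *whenever $v(c)$ is finite, some dual solution satisfies $\|\Lambda\|\le\kappa(\|c\|+|v(c)|)$;*

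(ii) *$d(y,S)\le\kappa(1+\|y\|)\,d(A_0+\mathcal Ay,C)$ for all $y$.*

*For $C=\mathrm{CP}_n$ with $n\ge6$, there is a homogeneous system in three variables that has uniform LP duality and satisfies neither (i) nor (ii).*

*Proof.* By weak duality and the hypothesis, the operator
$$(\Lambda,r)\mapsto(\mathcal A^*\Lambda,\ \langle A_0,\Lambda\rangle+r)$$
maps $C^*\times\mathbb R_+$ onto the closed cone $\{(c,\beta):\langle c,\cdot\rangle+\beta\ge0\text{ on }S\}$. By Proposition 5.1, the point $(c,-v(c))$ has a preimage $(\Lambda,r)$ in $C^*\times\mathbb R_+$ of norm $O(\|c\|+|v(c)|)$. Weak duality forces $r=0$, which proves (i).

Let $y\notin S$, let $\bar y$ be its nearest point in $S$, and put $c=(\bar y-y)/\|\bar y-y\|$. Then $v(c)=\langle c,\bar y\rangle$, and so $|v(c)|\le\|\bar y\|\le\|y\|+d(0,S)$. For $\Lambda$ as in (i),
$$d(y,S)=v(c)-\langle c,y\rangle=-\langle\Lambda,A_0+\mathcal Ay\rangle\le\|\Lambda\|\,d(A_0+\mathcal Ay,C).$$
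This gives (ii) after enlarging $\kappa$.

For the last assertion, take the system $T^*y\in\mathrm{CP}_n$, with $T$ as in the proof of Theorem 5.1. By the bipolar theorem, $v(c)$ is finite exactly for $c\in L$, where it equals 0. The dual solutions are the copositive preimages of $c$. So uniform LP duality holds and (i) fails. By Fact 5.1(ii), assertion (ii) fails too. □

## 6. Completely positive tensors

We finish by determining how far Theorem 3.1 extends to higher degree. Let
$$\mathrm{CP}_{n,d}=\operatorname{cone}\{x^{\otimes d}:x\in\mathbb R^n_+\}.$$

**Theorem 6.1.** *For $n,d\ge2$, the cone $\mathrm{CP}_{n,d}$ has the open mapping property if and only if $d=2$ or $(n,d)=(2,3)$.*

*Proof.* A linear operator $T$ corresponds to a homogeneous polynomial map $P(x)=T(x^{\otimes d})$ of degree $d$. If $\lambda_k\ge0$ and the $y_k$ lie in the standard simplex, then the norm of $\sum\lambda_ky_k^{\otimes d}$ is comparable to the total weight $\sum\lambda_k$.

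The cone $\mathrm{CP}_{n,d}$ is a linear image of $\mathrm{CP}_{n+1,d}$, by dropping a variable. It is also the image of $\mathrm{CP}_{n,d+1}$ under $x^{\otimes(d+1)}\mapsto(\sum_ix_i)\,x^{\otimes d}$. By Theorem 3.1 and Lemma 2.1(iii), three cases remain.

*The property fails for $(n,d)=(3,3)$.* Let $P(x)$ be the polynomial
$$s\mapsto x_1(x_1-sx_2)^2+x_3^3s^2.$$
The image is the closed cone generated by the squares $(\alpha-\beta s)^2$ with $\alpha,\beta\ge0$. Let $t>0$. Evaluation at $s=t$ shows that a representation of $(s-t)^2$ can use only the point $(t,1,0)/(1+t)$ and points where $P=0$. The weight of the former must be $(1+t)^3/t$, which is unbounded as $t\downarrow0$.

*The property fails for $(n,d)=(2,4)$.* As in [1, Example 2.1], we use a curve that closes up after projection. Let
$$q(x)=(x_1^2x_2,\ x_1x_2^2,\ x_1^3+x_2^3),\qquad P=x_1q.$$
Since $q(0,1)=q(1,0)$, the image is generated by all values of $q$ on the simplex. These form a compact set on which the third coordinate is positive, so the image is closed.

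For $t>0$, the cubic $(x_1-tx_2)^2(x_1+x_2/t^2)$ is a linear functional of $q(x)$. On the simplex it is nonnegative and vanishes only at $y_t=(t,1)/(1+t)$. Hence every representation of $q(y_t)$ puts weight $(1+t)/t$ on $y_t$. This weight is unbounded as $t\downarrow0$, while $q(y_t)$ stays bounded.

*The property holds for $(n,d)=(2,3)$.* By Lemma 2.1, we may assume that the image is closed, pointed, and of dimension at least three.

Suppose $P$ vanishes at a point $\bar x$ of the simplex. Its components then span the three-dimensional space of cubics vanishing at $\bar x$. Up to a linear isomorphism, $P(x)=\ell(x)\,xx^\top$, where $\ell\ne0$ is linear and $\ell(\bar x)=0$.

If $\bar x$ is not an endpoint, then $\ell$ changes sign there. The closed image then contains both $\pm\bar x\bar x^\top$, contrary to pointedness. If $\bar x$ is an endpoint, we may take $\ell\ge0$ on the simplex. Then $\bar x\bar x^\top$ lies in the closure of the image but not in the image, contrary to closedness.

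So $P$ has no zero on the simplex. Since the image is pointed, $\ker T\cap\mathrm{CP}_{2,3}=\{0\}$. By compactness, $T$ is bounded below on the cone, and hence open relative to it. □
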